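# A Sharp Threshold for the Generalization Gap of Pruned Subnetworks under Spurious Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a subnetwork of a biased model inherit the bias? Park, Lee, Lee and Ye studied this question for a linear classifier with one invariant feature and $D$ spurious features, each agreeing with the label with probability $p$. Their main theorem gives upper bounds on the training and test errors of a pruning mask, but a difference between two upper bounds does not establish a generalization gap. We determine when the gap exists. For gradient flow run for time $t$ on $n\gtrsim\log D$ samples, there is a threshold at $\min\{n,t\}=(4p(1-p))^{-D/2}$, sharp in the exponent. Below it, we find the test advantage over chance up to constant factors and the exact exponent of the training error, simultaneously for all masks and all times. In particular, the gap tends to $1/2$ for every mask that keeps a growing number of weights. Above it, every mask that keeps the invariant weight has exponentially small test error. The proof rests on an entrywise description of the gradient flow that remains valid with exponentially many samples.

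## 1. Introduction

A classifier trained on biased data may use features that predict the label only in the training environment. One proposed remedy is to prune the weights that carry these features. Zhang et al. [2] found experimentally that biased networks contain unbiased subnetworks. Park et al. [1] argued that pruning on biased data fails to find them.

Theorem 1 of [1] supports this argument with Hoeffding bounds on the training and test errors of a randomly masked linear classifier. It has three limitations. It gives no lower bound on the test error. Its test bound exceeds $1$ when many spurious weights are comparable to the invariant one. Finally, its pretrained weights are analyzed for the population loss, so the sample size plays no role. This leaves a question open: *for which sample sizes, training times and masks is there really a gap?*

We answer it in the same model. Let $K$ be the expected number of spurious weights that a mask keeps, and let $\kappa=-\frac12\log(4p(1-p))$.

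- If either $n$ or $t$ is at most $e^{(\kappa-\epsilon)D}$, every mask has test error $\frac12-O((1+K)^{-1/2})$, while its training error decays exponentially in $K$. We prove matching bounds in both cases.
- If both are at least $e^{(\kappa+\epsilon)D}$, keeping the invariant weight suffices for test error $e^{-\Omega(D)}$.

The statements hold for all masks at once, so the mask may be chosen from the data by any algorithm. We deduce the same threshold for the mask that minimizes cross entropy with a sparsity penalty, for pretraining times that are at most exponential in $D$.

The main difficulty is that a mask may select a few atypical coordinates. Control of the pretrained weights in Euclidean norm is therefore not enough. We show that every spurious weight follows one explicit curve.

## 2. Related works

**Spurious correlations.** Nagarajan et al. [3] showed that the relative weight of a single spurious feature can decay as slowly as $1/\log t$. Following Tsipras et al. [4], they also gave a sufficient condition for the max-margin classifier to use high-dimensional spurious features. Puli et al. [5] and Li [6] analyzed other models with one shortcut coordinate. These works do not treat masks.

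**Unbiased subnetworks.** The closest results are Theorem 1 and Proposition 1 of [1], and Proposition 1 of [2]. The latter compares a sparse classifier with a purely spurious one in the present model. To our knowledge, neither a lower bound on the gap that is uniform over masks nor a joint threshold in $n$ and $t$ was known.

**Thresholds and proof techniques.** The max-margin classifier here is invariant exactly when the convex hull of the signed spurious vectors contains the origin. The value of $\kappa$ is therefore suggested by work on random convex hulls [7, 8], and we claim no new result on that problem. Our limiting curve freezes as in Derrida's random energy model [9], which Levien and GrandPre [10] have used to study learning with a planted Gaussian instance.

The time change in Section 6.3 is standard in the study of implicit bias [11]. Our coupling is a variant of the leave-one-out method [12], which has been applied to max-margin classifiers in proportional regimes [13]. Comparability of sample weights when $D\gg n$ appears in [14]. Above the threshold we use the truncation argument of Chatterjee and Diaconis [15].

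## 3. Theoretical insights

### 3.1. Problem setup

We use the model of [1]. The label $Y$ is a uniform sign, and the input is $X=(Y,Y\xi)$, where $\xi\in\{-1,1\}^D$ is independent of $Y$. Let $Q_x$ be the law of independent signs with mean $x$. In the training environment $\xi\sim Q_\mu$, where $\mu=2p-1$ and $p\in(\frac12,1)$. In the test environment $\xi\sim Q_0$. Put
$$\beta=\operatorname{artanh}\mu,\qquad \kappa=\log\cosh\beta=-\tfrac12\log\big(4p(1-p)\big).$$

Given independent samples $\xi^1,\dots,\xi^n\sim Q_\mu$, the weights $(w_{inv},w_{sp})$ are pretrained by gradient flow from zero on
$$\hat L(w)=\frac1n\sum_{j=1}^n\exp\big(-w_{inv}-\langle w_{sp},\xi^j\rangle\big).$$
Section 7 treats the population flow with positive initialization used in [1]. The weight ratios are $\alpha_i(t)=w_{sp,i}(t)/w_{inv}(t)$.

A pruning parameter $\pi=(\pi_{inv},\pi_1,\dots,\pi_D)\in[0,1]^{D+1}$ gives the means of independent Bernoulli masks $m_{inv},m_1,\dots,m_D$. Write $K=\sum_{i=1}^D\pi_i$. With $\operatorname{sgn}0=0$, the error is
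$$\ell(\pi)=\frac12\,\mathbb E\Big[1-\operatorname{sgn}\Big(m_{inv}+\sum_i\alpha_im_i\xi_i\Big)\Big].$$
We call it $\ell^{tr}$ for a fresh $\xi\sim Q_\mu$ and $\ell^{te}$ for $\xi\sim Q_0$. For positive ratios, Theorem 1 of [1] states that
$$\ell^{tr}\le 2\exp\Big(-\frac{2(\pi_{inv}+\mu\sum_i\alpha_i\pi_i)^2}{4\|\alpha\|^2+1}\Big),\qquad \ell^{te}\le2\exp\Big(-\frac{2\pi_{inv}^2}{4\|\alpha\|^2+1}\Big).\tag{1}$$

Fix $\epsilon\in(0,\kappa)$. We say that $(n,t)$ is *below the threshold* if $\min\{n,t\}\le e^{(\kappa-\epsilon)D}$, and *above the threshold* if $\min\{n,t\}\ge e^{(\kappa+\epsilon)D}$. Positive constants $c,C,C_0$ depend only on $p$ and $\epsilon$ unless stated otherwise, and $c,C$ may change from line to line. Unmarked norms are Euclidean. Set
$$\delta=\sqrt{\frac{\log D}{n}}+D^{-1/65}.$$

### 3.2. Errors of a subnetwork

**Theorem 1.** (Training and test errors) *Let $D\ge C_0$ and $n\ge C_0\log D$. With probability at least $1-C/D$, the following hold simultaneously for all $t>0$ and all $\pi$.*

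*(a) Below the threshold,*
$$\frac{\pi_{inv}}{\sqrt{8(1+K)}}\le\frac12-\ell^{te}(\pi)\le\frac{C\pi_{inv}}{\sqrt{1+K}},\tag{2}$$
*and $\ell^{tr}(\pi)\le Ce^{-cK}$. If $K\ge C$, then more precisely*
$$\Big|\log\ell^{tr}(\pi)-\sum_{i=1}^D\log\big(1-(1-e^{-\kappa})\pi_i\big)\Big|\le C(\delta K+\log K).\tag{3}$$
*In particular, for every $K$,*
$$\ell^{te}(\pi)-\ell^{tr}(\pi)\ge\frac12-\frac{C}{\sqrt{1+K}}.\tag{4}$$

*(b) Above the threshold,*
$$0\le\ell^{te}(\pi)-\frac{1-\pi_{inv}}2\le e^{-cD}.\tag{5}$$

The proof is in the appendix. We compare the result with (1).

Below the threshold, $\|\alpha\|^2$ is of order $D$. The test bound in (1) then tends to $2$, and the training bound exceeds $1$ for $K\le c\sqrt D$. When $K\to\infty$ and $\delta\to0$, the training exponent in (1) is asymptotic to $\mu^2K^2/(2D)$. The true exponent, given by (3), is asymptotically at least $(1-\sqrt{1-\mu^2})K$, which is larger even at $K=D$.

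Above the threshold, (5) is exponentially small for $\pi_{inv}=1$. The test bound in (1) is never below $2e^{-2}$.

The theorem comes from a description of the ratios. Let
$$I(x)=\frac{1+x}2\log\frac{1+x}{1+\mu}+\frac{1-x}2\log\frac{1-x}{1-\mu},\qquad s=\min\{x\in[0,\mu]:DI(x)\le\log n\},$$
and define
$$x_\circ(u)=\frac{\mu}{\sqrt{\mu^2+(1-\mu^2)e^{2u}}},\qquad x(u)=\max\{s,x_\circ(u)\},\qquad a(u)=\frac1u\int_0^ux(r)\,dr.\tag{6}$$
Proposition 1 in the appendix shows that, below the threshold, every $\alpha_i(t)$ is within $C\delta$ of $a(w_{inv}(t))$.

Since $I(0)=\kappa$, we have $s>0$ exactly when $n<e^{\kappa D}$. For the population loss the ratios tend to zero [1]. With $n\le e^{(\kappa-\epsilon)D}$ samples they instead settle near $s$, and longer pretraining does not close the gap (4).

The order $\log D$ in the assumption on $n$ is necessary. If $n\le c\log D$, then with high probability a growing number of features disagree with the label on every sample. These have $\alpha_i=-1$, and the mask that selects them violates (3).

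## 4. Gap of trained subnetworks

No gap can hold for all masks, because $\pi=(1,0,\dots,0)$ has zero error in both environments. In this model it is even found by keeping only the largest weight. The methods of [1, 2], however, train the mask using cross entropy with frozen weights. The unweighted loss is
$$\mathrm{CE}(\pi)=\mathbb E_m\,\frac1n\sum_{j=1}^n\log\Big(1+e^{-m_{inv}w_{inv}-\sum_im_iw_{sp,i}\xi^j_i}\Big).$$
We impose sparsity through the expected fraction of retained weights:
$$\mathcal J(\pi)=\mathrm{CE}(\pi)+\lambda\,\frac{\pi_{inv}+K}{D+1}.$$

**Theorem 2.** (Gap after mask training) *Fix $\lambda\in(0,\log2)$ and $\tau>0$, and let the constants also depend on them. Under the assumptions of Theorem 1, with probability at least $1-C/D$, the following hold for all $t>0$.*

*(a) Below the threshold, if $\gamma>0$ and $\mathrm{CE}(\pi)\le\log(1+e^{-\gamma})$, then*
$$\ell^{te}(\pi)-\ell^{tr}(\pi)\ge\frac12-C\sqrt{\frac{\log(1+Dt)}{\gamma D}}.$$

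*(b) Below the threshold, if $1\le t\le e^{\tau D}$, every minimizer $\pi^*$ of $\mathcal J$ satisfies*
$$\ell^{te}(\pi^*)-\ell^{tr}(\pi^*)\ge\frac12-\frac{C}{\sqrt{\log D}}.$$

*(c) Above the threshold, the unique minimizer of $\mathcal J$ is $(1,0,\dots,0)$.*

Part (a) gives a precise sense in which the gap is unavoidable. After subexponential pretraining time, any mask that improves on the trivial loss $\log2$ by a constant has gap $\frac12-o(1)$. This statement does not depend on the penalty or the optimizer, so it also covers the penalties on logits used in [1, 2]. Its proof applies unchanged to any weighted average of the sample losses.

## 5. Conclusion

In the model of Park et al., the generalization gap of subnetworks has a threshold at $\min\{n,t\}=e^{\kappa D}$. Below it we obtained matching bounds on both errors, uniformly over masks, and showed that cross-entropy pruning incurs the gap. We have not analyzed the critical window or retraining after pruning, and the exponent $1/65$ is not optimized.

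# Appendix

Sections 6.1 and 6.2 derive the theorems from Proposition 1, which is stated and proved independently in Section 6.3. Section 7 concerns the population flow.

## 6. Proofs

We take $C_0$ large enough that $\delta$ is smaller than any constant required below. Besides Hoeffding's inequality and lemma, we use three standard facts.

- *Berry–Esseen.* A sum of independent centered variables bounded by $M$, with total variance $\sigma^2$, is within $CM/\sigma$ of $N(0,\sigma^2)$ in Kolmogorov distance.
- *Khintchine's inequality* [16]. Under $Q_0$, $\mathbb E|\langle z,\xi\rangle|\ge\|z\|/\sqrt2$.
- *The binomial bound.* A sum of $k$ independent signs of mean $\mu$ takes each of its possible values $ky$ with probability at least $e^{-kI(y)}/(k+1)$.

### 6.1. Proof of Theorem 1

Work on the event of Proposition 1. Below the threshold it gives a number $a\ge c$ with $|\alpha_i-a|\le C\delta$ and $c\le\alpha_i\le1$ for all $i$. Above the threshold it gives $\|\alpha\|^2\le C/D$.

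**Test error.** Under $Q_0$, the variable $T=\sum_i\alpha_im_i\xi_i$ is symmetric. Hence
$$\frac12-\ell^{te}=\frac{\pi_{inv}}2\,\mathbb E\operatorname{sgn}(1+T)=\frac{\pi_{inv}}2\Big(\mathbb P(|T|<1)+\tfrac12\mathbb P(|T|=1)\Big).\tag{7}$$
Above the threshold, Hoeffding's inequality gives $\mathbb P(T\le-1)\le e^{-1/(2\|\alpha\|^2)}\le e^{-cD}$, which proves (5).

Below the threshold, $T$ has variance at least $cK$. Berry–Esseen gives $\mathbb P(|T|\le1)\le C/\sqrt{1+K}$, which proves the upper bound in (2).

For the lower bound we use the familiar ordering of the influences of a halfspace by its weights. Fix a mask that keeps $k$ spurious weights. Add an independent uniform sign $\xi_0$ with $\alpha_0=1$. For $i=0$ and each retained $i$, put $h_i=\mathbb E[\xi_i\operatorname{sgn}(\xi_0+T)]$. Then $h_0=\mathbb E\operatorname{sgn}(1+T)$. For retained $i$, with $T_i=T-\alpha_i\xi_i$,
$$h_0-h_i=\tfrac12\mathbb E\big[\operatorname{sgn}(T_i+1-\alpha_i)-\operatorname{sgn}(T_i-1+\alpha_i)\big]\ge0.$$
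Summing over these $k+1$ indices and using Khintchine's inequality gives
$$h_0\sum\alpha_i\ge\sum\alpha_ih_i=\mathbb E|\xi_0+T|\ge\Big(\tfrac12\sum\alpha_i^2\Big)^{1/2}\ge\frac{\sum\alpha_i}{\sqrt{2(k+1)}}.$$
Thus $h_0\ge(2(k+1))^{-1/2}$. Averaging over the mask with Jensen's inequality completes the proof of (2).

**Training error.** Again fix a mask that keeps $k$ spurious weights, and let $B=\sum_im_i\xi_i$. The score differs from $aB$ by at most $1+C\delta k$. Therefore, for a suitable $d=C(1+\delta k)$, the prediction is correct if $B>d$ and wrong if $B\le-d$.

On the retained coordinates, $dQ_\mu/dQ_0=e^{\beta B-\kappa k}$. So the error of this mask is at most
$$e^{\beta d-\kappa k}\le Ce^{-\kappa k+C\delta k}.$$
If $k\ge k_0$ for a large constant $k_0$, then $B$ has a possible value $ky\in[-d-2,-d]$ with $|y|\le\frac12$. The function $I$ is Lipschitz on $[-\frac12,0]$, and $I(0)=\kappa$. By the binomial bound, the error is at least
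$$\frac{c}{k+1}e^{-\kappa k-C\delta k}.$$

To average over masks, let
$$\Pi=\mathbb Ee^{-\kappa k}=\prod_i\big(1-(1-e^{-\kappa})\pi_i\big),$$
and tilt the mask law by $e^{-\kappa k}/\Pi$. The $m_i$ remain independent, with means in $[e^{-\kappa}\pi_i,\pi_i]$. Under the tilted law, $e^{C\delta k}$ has mean at most $\exp((e^{C\delta}-1)K)$. For $K\ge C$, Chebyshev's inequality gives $k_0\le k\le2K$ with tilted probability at least $\frac12$. Consequently
$$\frac cK\,\Pi e^{-C\delta K}\le\ell^{tr}\le C\,\Pi e^{C\delta K},$$
and the upper bound holds for every $K$. This proves (3).

Since $\Pi\le e^{-(1-e^{-\kappa})K}$ and $\delta$ is small, we also have $\ell^{tr}\le Ce^{-cK}$. Together with (2), this gives (4). ∎

### 6.2. Proof of Theorem 2

Write $u=w_{inv}(t)$. Since $|\alpha_i|\le1$, every margin is at most $u(1+\sum_im_i)$. Jensen's inequality gives
$$\mathrm{CE}(\pi)\ge\log\big(1+e^{-u(1+K)}\big).\tag{8}$$

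**(a)** By (8) and Proposition 1, $1+K\ge\gamma/u\ge c\gamma D/\log(1+Dt)$. Now apply (4).

**(b)** Let $K^*$ be the value of $K$ at $\pi^*$. By (4), it suffices to show that $1+K^*\ge c\log D$.

By Proposition 1, the full mask has $\mathrm{CE}\le\hat L\le D^{-c}$. Hence $\mathcal J(\pi^*)\le(\lambda+\log2)/2$, and (8) gives $u(1+K^*)\ge c$. This settles the case $u\le1/\log D$.

Otherwise $1/\log D\le u\le C$, because $t\le e^{\tau D}$. Consider the mask that keeps only the first $k=\lceil\sqrt D\rceil$ spurious weights. By the inequalities of Hoeffding and Markov, with probability at least $1-C/D$, all but a fraction $1/D$ of the samples satisfy $\sum_{i\le k}\xi_i^j\ge\mu k/2$.

These samples have margin at least $uk(a\mu/2-C\delta)\ge cuk$. Each remaining sample has loss at most $1+uk$. Therefore
$$\mathcal J(\pi^*)\le e^{-cuk}+\frac{1+uk}D+\frac{\lambda k}{D+1}\le\frac C{\sqrt D}.$$
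By (8), $u(1+K^*)\ge\frac13\log D$. Since $u\le C$, the claim follows.

**(c)** The value $\mathcal J(\pi)$ is the average of $\mathcal J(m)$ over the random mask, so it suffices to compare deterministic masks. Put $\lambda'=\lambda/(D+1)$. Since $u\ge\epsilon D/3$, the invariant mask costs at most $e^{-u}+\lambda'<2\lambda'$.

A mask with two or more weights costs at least $2\lambda'$, and the empty mask costs $\log2$. With probability at least $1-C/D$, every coordinate of $\xi^j$ takes each sign on at least a fraction $(1-p)/2$ of the samples. A mask with a single spurious weight then costs at least $\frac{1-p}2\log2$. For large $D$, the invariant mask is thus the unique minimizer. ∎

### 6.3. Dynamics of the weight ratio

**Proposition 1.** *Under the assumptions of Theorem 1, with probability at least $1-C/D$, the following hold for all $t>0$, where $u=w_{inv}(t)$. All ratios satisfy $|\alpha_i(t)|\le1$.*

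*(a) Below the threshold, $a(u)\ge c$ and*
$$\max_i|\alpha_i(t)-a(u)|\le C\delta,\qquad c\le\frac{Du}{\log(1+Dt)}\le C,\qquad\hat L(w(t))\le(1+Dt)^{-c}.$$

*(b) Above the threshold, $u\ge\epsilon D/3$ and $\|\alpha(t)\|^2\le C/D$.*

**Time change.** Write $v=w_{sp}$ and $S_j=\langle\xi^j,\mathbf1\rangle$. Define the convex function $F$ and the sample weights $G_j$ by
$$F(v)=\log\frac1n\sum_je^{-\langle v,\xi^j\rangle},\qquad G_j=\frac1n e^{-\langle v,\xi^j\rangle-F(v)}.$$
Since $\hat L=e^{-u+F(v)}$, taking $u$ as the time variable gives
$$v'=-\nabla F(v)=\sum_jG_j\xi^j,\qquad v(0)=0,\qquad t=\int_0^ue^{r-F(v(r))}\,dr.\tag{9}$$
In particular, $\alpha=v/u$ lies in the convex hull of the samples, so $|\alpha_i|\le1$. From now on we regard $\alpha$ as a function of $u$.

For $i\ge2$, let $P_i$ be the orthogonal projection onto $\{v:v_1=v_i\}$. The *$i$-th tied flow* solves $v'=-P_i\nabla F(v)$ with $v(0)=0$. The original and tied flows are gradient flows of a convex function on a subspace containing $\mathbf1$. For each of them $\|v'\|$ is nonincreasing, and
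$$\frac{\|v(u)\|^2}u\le\int_0^u\|v'\|^2=-F(v(u))\le Du.\tag{10}$$
For the original flow, convexity gives $\frac12\frac d{du}\|v-z\|^2\le F(z)-F(v)$ for every $z$. Integrating, and using that $F(v(u))$ is nonincreasing, yields
$$F(v(u))\le F(z)+\frac{\|z\|^2}{2u}.\tag{11}$$

**The limiting curve.** Put $\theta_x=\beta-\operatorname{artanh}x=-I'(x)$ and $\Lambda(\theta)=\log\mathbb E_{Q_\mu}e^{-\theta\xi_1}$. Direct computation gives $I''\ge1$ and
$$\Lambda(\theta_x)=-\theta_xx-I(x),\qquad\log\frac{dQ_x}{dQ_\mu}(\xi)=DI(x)-\theta_x\langle\xi-x\mathbf1,\mathbf1\rangle.\tag{12}$$

Let $b(u)=ua(u)$. From (6), $x_\circ'=-x_\circ(1-x_\circ^2)$, so $\theta_{x_\circ(u)}=\int_0^ux_\circ$. There are two phases.

- If $x_\circ(u)\ge s$, we call $u$ *unfrozen*. Then $b(u)=\theta_{x(u)}$.
- Otherwise $u$ is *frozen*. Then $x(u)=s>0$, $DI(s)=\log n$ and $b(u)\ge\theta_s>0$.

In both phases $(b-\theta_x)x'=0$. Hence $(bx+I(x))'=x^2$ almost everywhere, and
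$$b(u)x(u)+I(x(u))=\int_0^ux^2.\tag{13}$$

Set $U_0=\beta^2/\epsilon$ and $c_0=\min\{\epsilon/\beta,\,x_\circ(U_0+1)\}$. Call $u>0$ *admissible* if $x(u)\ge c_0$. The admissible times form a deterministic interval containing $(0,1]$. Those that are also unfrozen are bounded by a constant. Throughout, $\eta=D^{-1/4}$.

**Lemma 1.** *Let $n\ge D$. With probability at least $1-C/D$, the following hold.*

*(i) For all $u>0$, with $b=b(u)$ and $x=x(u)$,*
$$F(b\mathbf1)\le-D(bx+I(x))+C\eta Du.$$

*(ii) For all $x\in[s,\mu]$ and $v\in\mathbb R^D$,*
$$F(v)\ge-x\langle v,\mathbf1\rangle-DI(x)-C\eta\sqrt D\,\|v\|.$$

*(iii) For all $x\in[0,\mu]$ and all probability vectors $G\in\mathbb R^n$,*
$$\|G\|^2\le C\sqrt{\big(H/D-I(x)\big)_++\rho+\eta},$$
*where $H=\sum_jG_j\log(nG_j)$ and $\rho=D^{-1/2}\big\|\sum_jG_j\xi^j-x\mathbf1\big\|$.*

*Proof.* **(i)** The function $f(\theta)=F(\theta\mathbf1)-D\Lambda(\theta)$ is $2D$-Lipschitz, and $\mathbb Ee^{f(\theta)}=1$. Markov's inequality on a grid of mesh $1/D$ shows that, with probability at least $1-C/D$,
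$$f(\theta)\le3\log D\qquad(0\le\theta\le\beta).\tag{14}$$
This gives $f(\theta)\le C\eta D\theta$ for $\theta\in[\eta,\beta]$. The same bound holds for $\theta\in[0,\eta]$. Indeed, convexity gives $F(\theta\mathbf1)\le(\theta/\eta)F(\eta\mathbf1)$, while $\Lambda(\eta)\le-\mu\eta+\eta^2/2$ and $\Lambda(\theta)\ge-\mu\theta$.

For unfrozen $u$, claim (i) now follows from (12) and $b\le u$. For frozen $u$, monotonicity of $\ell_q$ norms gives
$$F(b\mathbf1)+\log n\le\frac b{\theta_s}\big(F(\theta_s\mathbf1)+\log n\big)\le-Dbs+C\eta Db.$$
This is (i), since $\log n=DI(s)$.

**(ii)** For a nonempty set $J$ of samples with average $z_J$, Jensen's inequality gives
$$F(v)\ge-\langle v,z_J\rangle-\log(n/|J|).$$
It suffices to find $J$ with $|J|\ge ne^{-DI(x)}$ and $\|z_J-x\mathbf1\|\le C\eta\sqrt D$.

If $x\ge\mu-2\eta$, take all samples. Hoeffding's inequality and $n\ge D$ give $\|z_J-\mu\mathbf1\|_\infty\le\eta$ with the required probability.

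Otherwise choose a possible value $y\in[x+\eta,x+2\eta]$ of $S_j/D$, and let $J_y=\{j:S_j=Dy\}$. Since $y<\mu$ and $I''\ge1$, we have $I(y)\le I(x)-\eta^2/2$. By the binomial bound,
$$\mathbb E|J_y|\ge ne^{-DI(x)}\frac{e^{\sqrt D/2}}{D+1}\ge\frac{e^{\sqrt D/2}}{D+1}.$$
Given all the $S_j$, the samples in $J_y$ are independent with mean $y\mathbf1$. The conditional mean of $\|z_{J_y}-y\mathbf1\|^2$ is therefore at most $D/|J_y|$.

By the inequalities of Chebyshev and Markov, $|J_y|\ge\frac12\mathbb E|J_y|$ and $\|z_{J_y}-y\mathbf1\|\le1$, except with probability $CD^2e^{-\sqrt D/2}$. A union bound over at most $D+1$ values of $y$ proves (ii).

**(iii)** Let $W_j=(dQ_x/dQ_\mu)(\xi^j)$. Put $R_{jl}=\langle\xi^j-x\mathbf1,\xi^l-x\mathbf1\rangle$ for $j\ne l$, and $R_{jj}=0$. For $h\in[0,1]$, consider
$$M(x,h)=\frac1{n^2}\sum_{j,l}W_jW_le^{-hR_{jl}}.$$
By (14), the diagonal terms sum to at most $(n^{-1}\sum_jW_j)^2=e^{2f(\theta_x)}\le D^6$.

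Under $Q_x\otimes Q_x$, each off-diagonal $R_{jl}$ is a sum of $D$ independent centered terms bounded by $4$. So the off-diagonal part of $M$ has mean at most $e^{8h^2D}$. The logarithm of each summand is $CD$-Lipschitz in $(x,h)$. Markov's inequality on a grid of mesh $1/D$ now gives, with probability at least $1-C/D$,
$$\log M(x,h)\le8h^2D+C\log D\qquad\text{for all }(x,h)\in[0,\mu]\times[0,1].$$

On the other hand, Jensen's inequality with weights $G_jG_l$, followed by (12), gives
$$\begin{aligned}\log M&\ge2\sum_jG_j\log W_j-2H-h\sum_{j,l}G_jG_lR_{jl}\\&\ge2\big(DI(x)-\beta\rho D-H\big)-h\sum_{j,l}G_jG_lR_{jl}.\end{aligned}$$
Let $A=(H/D-I(x))_++\rho+\eta$. If $A\ge1$, the claim is trivial. Otherwise take $h=\sqrt A$ to get $\sum_{j,l}G_jG_lR_{jl}\ge-CD\sqrt A$.

Since $\|\xi^j-x\mathbf1\|^2\ge(1-\mu)^2D$, expanding $\rho^2$ gives
$$\rho^2\ge(1-\mu)^2\|G\|^2-C\sqrt A.$$
As $\rho^2\le\sqrt A$, this proves (iii). ∎

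The next lemma locates the average spurious weight and shows that, on average over time, no sample dominates the gradient.

**Lemma 2.** *With probability at least $1-C/D$, the original flow and all tied flows satisfy, for every admissible $u$,*
$$\Big|\frac{\langle v(u),\mathbf1\rangle}{Du}-a(u)\Big|\le C\sqrt\eta,\qquad\frac1u\int_0^u\|G\|^2\le\omega^2:=C\Big(\frac1n+D^{-1/32}\Big).$$

*Proof.* Let $g=\sum_jG_j\xi^j$. For each flow, $g-v'$ has norm at most $\sqrt2$ and is orthogonal to both $v'$ and $\mathbf1$.

**Case $n<D$.** By Hoeffding's inequality, with the required probability,
$$|S_j/D-\mu|\le\eta\quad\text{for all }j,\qquad|\langle\xi^j,\xi^l\rangle/D-\mu^2|\le\eta\quad\text{for all }j\ne l.$$
Also $0\le\mu-s\le\sqrt{2\log n/D}\le C\eta$, because $I''\ge1$. Since $\langle v',\mathbf1\rangle=\sum_jG_jS_j$ and $s\le a\le\mu$, the first claim follows.

Next,
$$\|v'\|^2/D=\mu^2+(1-\mu^2)\|G\|^2+O(\eta).$$
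The left side is nonincreasing and $G$ is initially uniform. Hence $\|G\|^2\le1/n+C\eta$ at all times.

**Case $n\ge D$.** Work on the event of Lemma 1. The vector $v-b\mathbf1$ lies in the subspace of the flow, and $\|v\|\le u\sqrt D$. By convexity and parts (i) and (ii),
$$\frac12\frac d{du}\|v-b\mathbf1\|^2\le F(b\mathbf1)-F(v)-x\langle v,\mathbf1\rangle+Dbx\le C\eta Du.$$
Thus $\Delta=\langle v-b\mathbf1,\mathbf1\rangle$ satisfies $|\Delta|\le C\sqrt\eta\,Du$. This is the first claim.

By (10), then part (ii) and (13),
$$\begin{aligned}\int_0^u\|v'-x\mathbf1\|^2&=-F(v(u))-D\int_0^ux^2-2\int_0^ux\Delta'\\&\le x(u)\Delta(u)+C\eta Du-2\int_0^ux\Delta'.\end{aligned}$$
Since $x$ is monotone with values in $[0,1]$, integration by parts gives $|\int_0^ux\Delta'|\le2\sup_{[0,u]}|\Delta|$. For $\rho=\|g-x\mathbf1\|/\sqrt D$ we conclude that
$$\frac1u\int_0^u\rho^2\le C\sqrt\eta.\tag{15}$$

It remains to bound $H$. At frozen times, $H\le\log n=DI(x)$. At unfrozen admissible times $u\le C$, so part (ii) gives
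$$H=-F(v)-\langle v,g\rangle\le DI(x)+\langle v,x\mathbf1-g\rangle+C\eta Du\le DI(x)+CD(\rho+\eta).$$
In both phases, part (iii) yields $\|G\|^2\le C\sqrt{\rho+\eta}$. By (15) and Jensen's inequality, the time average of $\|G\|^2$ is at most $C\eta^{1/8}=CD^{-1/32}$. ∎

**Lemma 3.** *With probability at least $1-C/D$, $\max_i|\alpha_i(u)-a(u)|\le C\delta$ for all admissible $u$.*

*Proof.* Fix $i\ge2$. Let $v$ be the original flow, and let $\tilde v$ be the $i$-th tied flow, with sample weights $\tilde G$. Put
$$\zeta_j=\tfrac12(\xi_1^j-\xi_i^j),\qquad N(u)=\sum_j\tilde G_j(u)\zeta_j.$$
Then $\tilde v'=-\nabla F(\tilde v)-N(e_1-e_i)$. Monotonicity of $\nabla F$ gives
$$\frac12\frac d{du}\|v-\tilde v\|^2\le\sqrt2\,|N|\,\|v-\tilde v\|.$$
Since $\tilde v_1=\tilde v_i$, it follows that
$$|v_1(u)-v_i(u)|\le\sqrt2\,\|v(u)-\tilde v(u)\|\le2\int_0^u|N|.\tag{16}$$

Let $\mathcal F_i$ be the $\sigma$-field generated by $P_i\xi^1,\dots,P_i\xi^n$. The entire tied flow and its sample weights are $\mathcal F_i$-measurable. Given $\mathcal F_i$, the $\zeta_j$ are independent, symmetric and bounded by $1$. For deterministic $U$ and $q\ge2$, the subgaussian moment bound and Minkowski's inequality give
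$$\mathbb E\Big[\Big(\int_0^U|N|\Big)^q\Bigm|\mathcal F_i\Big]^{1/q}\le C\sqrt q\int_0^U\|\tilde G\|.$$
Take $q=3\log D$. The conditional Markov inequality yields
$$\mathbb P\Big(\int_0^U\|\tilde G\|\le\omega U\ \text{ and }\ \int_0^U|N|>C\omega U\sqrt{\log D}\Big)\le D^{-3}.\tag{17}$$
On the event of Lemma 2, the first condition holds for every $i$ and every admissible $U$, by Cauchy–Schwarz. Also $\omega\sqrt{\log D}\le C\delta$.

**Intermediate times.** Let $U_*$ be the largest admissible time not exceeding $D^3$. Apply (17) to all $i$ and to the $O(\log D)$ values $U=2^{-k}U_*\ge D^{-2}$, $k\ge0$. Every $u\in[D^{-2},U_*]$ lies in $[U/2,U]$ for one of these values. By (16), with probability at least $1-C/D$, we have $|\alpha_1(u)-\alpha_i(u)|\le C\delta$ for all such $u$ and all $i$. The first claim of Lemma 2 then proves the lemma on this interval.

**Small times.** For $u\le D^{-2}$ we have $|\langle v,\xi^j\rangle|\le1/D$, so $\sum_j|G_j-1/n|\le C/D$. Hence $\|\alpha(u)-\alpha(D^{-2})\|_\infty\le C/D$. Since also $|a(u)-a(D^{-2})|\le D^{-2}$, the bound extends to these times.

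**Large times.** Suppose that some $u\ge D^3$ is admissible. It is then frozen, so $\log n\le\kappa D$. Let $z$ be the point of least norm in the convex hull of the samples. Some sample satisfies $\langle v,\xi^j\rangle\le\langle v,z\rangle$, so $-F(v)\le\langle v,z\rangle+\log n$. By (10),
$$\|\alpha\|^2-\langle\alpha,z\rangle\le\frac{\log n}u.$$
Since $\alpha$ lies in the hull, $\langle\alpha,z\rangle\ge\|z\|^2$. Therefore $\|\alpha(u)-z\|^2\le(\log n)/u\le C/D^2$. Moreover,
$$|a(u)-s|\le\frac1u\int_0^\infty x_\circ=\frac\beta u.$$
So $\alpha$ and $a$ both change by at most $C/D$ after time $D^3$. ∎

*Proof of Proposition 1.* **(a)** We first show that $u$ is admissible.

If $n\le e^{(\kappa-\epsilon)D}$, convexity of $I$ gives $\kappa-\beta s\le I(s)\le\kappa-\epsilon$. Hence $x(u)\ge s\ge\epsilon/\beta$.

Suppose instead that $t\le e^{(\kappa-\epsilon)D}$. Since $\mathbb Ee^{F(\beta\mathbf1)}=e^{-\kappa D}$, we have $F(\beta\mathbf1)\le-\kappa D+\log D$ with probability at least $1-1/D$. Taking $z=\beta\mathbf1$ in (11) gives
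$$-F(v(r))\ge(\kappa-\epsilon/2)D-\log D\qquad(r\ge U_0).$$
By (9), reaching $U_0+1$ takes time at least $e^{(\kappa-\epsilon/2)D}/D>t$. Thus $u\le U_0+1$, and $u$ is admissible.

Now $a(u)\ge x(u)\ge c_0$, and Lemma 3 gives the entrywise bound. In particular, $\alpha_i(r)\ge c_0/2$ for all $i$ and all $r\in(0,u]$. By (10), $cDr\le-F(v(r))\le Dr$ on this interval. Substituting in (9) gives
$$\frac{e^{cDu}-1}{cD}\le t\le\frac{e^{2Du}-1}{2D}.$$
This proves the bounds on $u$. Finally, $\hat L\le e^{-cDu}$ gives the bound on the loss.

**(b)** Let $W=dQ_0/dQ_\mu=e^{\kappa D-\beta\langle\xi,\mathbf1\rangle}$ and $\Omega=\{\langle\xi,\mathbf1\rangle\ge-\epsilon D/(2\beta)\}$. Then
$$Q_0(\Omega^c)\le e^{-cD},\qquad\mathbb E_{Q_\mu}[W^21_\Omega]\le e^{(\kappa+\epsilon/2)D}.$$
For any function $\phi$ with $|\phi|\le1$, bound the variance on $\Omega$ and the first moment on $\Omega^c$. This gives
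$$\mathbb E\Big|\frac1n\sum_jW(\xi^j)\phi(\xi^j)-\mathbb E_{Q_0}\phi\Big|\le e^{-\epsilon D/4}+2e^{-cD}.$$
Apply this to $\phi=1$ and to each coordinate function. By Markov's inequality, with probability at least $1-C/D$,
$$F(\beta\mathbf1)\ge-\kappa D-1,\qquad\|\nabla F(\beta\mathbf1)\|\le1/D.$$

Monotonicity of $\nabla F$ now gives $\|v(u)-\beta\mathbf1\|\le\beta\sqrt D+u/D$ for all $u$. The tangent plane of $F$ at $\beta\mathbf1$ then gives $F(v(u))\ge-\kappa D-2-u$.

By (9), $t\le e^{\kappa D+2+2u}$. Hence $t\ge e^{(\kappa+\epsilon)D}$ forces $u\ge\epsilon D/3$, and
$$\|\alpha\|\le\frac{2\beta\sqrt D}u+\frac1D\le\frac C{\sqrt D}.\qquad∎$$

## 7. Additional results

The same time threshold holds in the pretraining setting of [1].

**Proposition 2.** *Run gradient flow on the population exponential loss. Assume that $c_1\le w_{inv}(0)\le1/c_1$ and $c_1\le w_{sp,i}(0)<\beta$ for a fixed $c_1>0$, on which the constants may depend. For $D\ge C_0$ and all $\pi$, inequality (4) holds if $t\le e^{(\kappa-\epsilon)D}$, and inequality (5) holds if $t\ge e^{(\kappa+\epsilon)D}$.*

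*Proof.* Here $F(v)=\sum_i\log\cosh(\beta-v_i)-\kappa D$, so $v_i'=\tanh(\beta-v_i)$. With $u_0=w_{inv}(0)$, the solution satisfies
$$\sinh(\beta-v_i(u))=e^{-(u-u_0)}\sinh(\beta-w_{sp,i}(0)),\qquad t=e^{\kappa D}\int_{u_0}^ue^r\prod_i\operatorname{sech}(\beta-v_i(r))\,dr.$$
Thus $c_1\le v_i\le\beta$, and the product lies between $\exp(-\frac D2e^{-2(r-u_0)}\sinh^2\beta)$ and $1$.

If $t\le e^{(\kappa-\epsilon)D}$, the lower bound on the product gives $u\le C$, so $c\le\alpha_i\le C$. Berry–Esseen and (7) give $\ell^{te}\ge\frac12-C/\sqrt{1+K}$. The error is at most the exponential loss, so
$$\ell^{tr}\le\prod_i\Big(1-\pi_i+\pi_i\frac{\cosh(\beta-v_i)}{\cosh\beta}\Big)\le e^{-cK}.$$
This proves (4).

If $t\ge e^{(\kappa+\epsilon)D}$, the upper bound on the product gives $u\ge\epsilon D$. Hence $\|\alpha\|^2\le C/D$, and (5) follows as in Section 6.1. ∎
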